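# PEEL: Learning Who Copies Whom from Unlabeled Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

When annotators copy one another, a spammer with many followers can produce exactly the same disagreement graph as an expert among independent workers. We prove that the copying structure can nevertheless be learned without gold labels. Our algorithm, **PEEL**, applies to every acyclic copying network with at least three classes, a positive guessing rate, and total squared competence at least logarithmic in the number of annotators. It needs no sparsity, no independent majority and no genericity assumption. With polynomial time and data, it estimates the strength of every link and the probability of every response pattern to within a factor $1\pm\varepsilon$. Its labeling error is therefore **within a factor $1+\varepsilon$ of an oracle that knows the network**, even when that error is exponentially small. We also determine exactly which networks are indistinguishable. In particular, the direction of a link is identifiable whenever its two endpoints differ in skill.

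## 1. Introduction

Zhu (2026) asks what the collective structure of disagreements reveals about a crowd. That paper is motivated by poor workers who copy each other and so hide their errors. Its centrality theorem, however, concerns independent annotators. Under copying, centrality can rank a pure spammer first, and no other function of the graph can avoid such mistakes (Proposition 3).

Better weights do not settle the matter. The value of a vote depends on whether the voter's sources said the same thing *on that item*, and every fixed weighting can be exponentially worse than the optimal rule (Proposition 4). An optimal aggregator has to account for who copies whom. This calls for learning a dense directed graphical model with an unknown order and a hidden root.

We solve this problem using the inverse of the centered agreement matrix. It assigns each annotator a *residual*. In every subset of the crowd, the residual of the last member is uncorrelated with all functions of the other members. Annotators can therefore be removed one at a time, and an early wrong choice never blocks later ones.

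**Scope of claims.** The results are theoretical. The polynomials have absolute but large degrees, and every copied source must be an observed annotator.

Our contributions are:

1. **Network recovery and oracle risk** (Theorem 1), in time polynomial in the crowd size, the inverse guessing rate and the inverse accuracy.
2. **A complete identifiability theorem** (Theorem 2) for these networks.
3. **Two separations** (§6), which delimit graph-based diagnostics and fixed-weight voting.

## 2. Related Work

**Independent and adversarial annotators.** For the model of Dawid and Skene (1979), Gao et al. (2016) found the optimal error exponent. Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) tolerate arbitrary workers, but rely on a majority of independent ones.

**Dependent annotators.** Dong et al. (2009, 2010) developed probabilistic copy detection, including procedures for inferring direction. Our model is in their spirit. Jaffe et al. (2016) treat latent groups, Varma et al. (2019) sparse undirected dependencies, and Balasubramanian et al. (2026) Ising models. Berti-Equille (2026) shows empirically that correlated blocs invert reliability rankings, and reports finding no label-free statistic that separates weak blocs from strong ones.

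**Structure learning.** The closest guarantee we know is by Mazaheri et al. (2026). They learn a Markov equivalence class under a hidden class variable, for general conditional laws. They need generic parameters and maximum degree $\Delta$, and use $M^{O(\Delta^2\log K)}$ rank tests. For copying networks we remove both restrictions and give finite-sample bounds.

**Borrowed ideas.** Our conditional laws are mixture transitions (Raftery, 1985). Ordering variables by residuals or precision matrices is familiar from Shimizu et al. (2011) and Ghoshal and Honorio (2018), who update these objects after each removal. We keep them fixed. Theorem 2 parallels the covered-edge reversals of Chickering (1995). Lemma 8 is a dependent-variable analogue of the theorem of Friedgut et al. (2002); see also Rubinstein and Safra (2015).

## 3. Problem Formulation

**Setup.** There are $M\ge2$ annotators, $K\ge3$ classes and $n$ items. An item has a hidden label $X_0=Y$ and observed answers $X_1,\dots,X_M\in[K]$. True labels are arbitrary, and items are answered independently.

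**Annotator model.** Annotators answer in a fixed unknown order $\prec$, with node $0$ first. Annotator $j$ reports the truth with probability $\theta_j=p_{j0}$, copies an earlier annotator $i$ with probability $p_{ji}$, and otherwise guesses uniformly:

$$
\mathbb P(X_j=c\mid X_i,\ i\prec j)=b_j+\sum_{i\prec j}p_{ji}\mathbb I[X_i=c]
=b_j\Big(1+\sum_{i\prec j}a_{ij}\mathbb I[X_i=c]\Big). \tag{1}
$$

Here $a_{ij}=a_{ji}=p_{ji}/b_j$ is the *strength* of a link, and $b_j=1/(K+\sum_{i\prec j}a_{ij})$. A network is thus an order together with symmetric nonnegative strengths. We call $\tau_j=a_{0j}$ the *skill* of $j$, since her accuracy when she does not copy is $(1+\tau_j)/(K+\tau_j)$. Without copying, (1) is Zhu's uniform-noise model.

We apply an independent random permutation of the classes to each item. The items are then i.i.d. with $Y$ uniform. Let $P$ be the resulting law of $(X_0,\dots,X_M)$.

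**Goal.** An oracle that knows the network uses the maximum-likelihood rule

$$
\hat y=\arg\max_y\sum_{j\ge1:\,x_j=y}\log\Big(1+\frac{\tau_j}{1+\sum_{0\prec i\prec j}a_{ij}\mathbb I[x_i=x_j]}\Big). \tag{2}
$$

Ties are always broken uniformly. By symmetry, the error $R^*$ of this rule is the same for every true label, so it is both Bayes and minimax. We want to learn the network, and match $R^*$, from the answers alone.

## 4. Residual Peeling (PEEL)

### 4.1. Residuals of the Disagreement Graph

Suppose first that $Y$ is observed. Let $\omega_{ij}=\mathbb P(X_i\ne X_j)$ be the disagreement graph on nodes $0,\dots,M$. Define vectors $V_j,r_k\in\mathbb R^K$ and a matrix $\Sigma$ by

$$
V_j(c)=\mathbb I[X_j=c]-\tfrac1K,\qquad 
\Sigma_{ij}=\mathbb E\langle V_i,V_j\rangle=1-\tfrac1K-\omega_{ij},\qquad 
r_k=\sum_i(\Sigma^{-1})_{ki}V_i .
$$

**Why these residuals?** Appendix A.2 shows that

$$
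\mathbb E[r_k\mid X_i,\ i\prec k]=0. \tag{3}
$$

A *cylinder* is the indicator that specified nodes take specified values. For a set $U$ of annotators, the *defect* $\Delta(k,U)$ is the largest $|\mathbb E[r_k(c)f]|$ over classes $c$ and cylinders $f$ on at most three nodes of $(U\cup\{0\})\setminus\{k\}$. By (3), the last member of *every* nonempty $U$ has defect zero.

### 4.2. Learning the Network (PEEL-N)

**Algorithm 1.** *Input:* estimates of the marginals of $P$ on at most four nodes.

1. Set $U=[M]$. Repeatedly remove the $k\in U$ of least estimated $\Delta(k,U)$. Order the annotators in reverse order of removal, after node $0$.
2. Using the estimated $\Sigma$, regress each $V_j$ on its predecessors with scalar coefficients $p_{ji}$.
3. Convert the coefficients to strengths as in (1), and set negative strengths to zero.

### 4.3. Seed Labels (PEEL-S)

Let $B_j=\mathbb I[X_j=1]$. Let $\mathcal P_d(U)$ be the polynomials of degree at most $d$ in $(B_j)_{j\in U}$, let $\Pi_d^U$ be the $L^2$ projection onto them, and put $\mathcal P_d=\mathcal P_d([M])$. Define $\rho_l\in\mathcal P_1$ by $\mathbb E\rho_l=0$ and $\mathbb E[\rho_lB_i]=\mathbb I[i=l]$. All of these can be estimated without labels.

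**Algorithm 2.** *Input:* answers, and a lower bound $g$ on the $b_j$.

1. Set $U=[M]$. While some $l\in U$ has $\|\Pi_{19}^{U\setminus l}\rho_l\|\le M^{-4}$, remove it.
2. For each $m\in U$, normalize $\Pi_3^{U\setminus m}\rho_m$ to a unit vector $N_m$, skipping $m$ if it is zero. Let $A_m$ minimize $\operatorname{dist}(AN_m,\mathcal P_2)$ over unit vectors $A\in\mathcal P_1$.
3. Among the $A_m$ at distance at least $g$ from every $\operatorname{span}\{1,B_j\}$, choose the one minimizing $\|A_m^2-1\|$. Give it the sign that makes its mean negative.
4. Write it as $w_0+\sum_jw_jB_j$. Return the plurality vote with weights $w_j$.

### 4.4. The Full Procedure

Label a fresh batch with the seed vote and run PEEL-N on its frequencies. Then repeat the following $\lceil\log_2(1/\varepsilon)\rceil+1$ times: take a fresh batch, draw its labels from the posterior of the current network, and rerun PEEL-N.

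## 5. Theoretical Analysis

### 5.1. Network Recovery and Oracle Risk

**Assumption 1.** For a known $g>0$, all $b_j\ge g$, and $I:=\sum_j\theta_j^2\ge g^{-C}\log M$. Here $C$ is a sufficiently large absolute constant.

All $\binom M2$ links may be present, and almost every annotator may have $\theta_j=0$.

**Theorem 1 (Who Copies Whom).** *Let Assumption 1 hold and let $\varepsilon,\beta\in(0,1)$. From $n=\lceil(M/g)^{C}\varepsilon^{-2}\log^2(2/(\varepsilon\beta))\rceil$ unlabeled items, in time polynomial in $n$, PEEL returns a network with law $\hat P$. With probability at least $1-\beta$:*

1. *$e^{-\varepsilon}\le\hat P(x)/P(x)\le e^{\varepsilon}$ for every $x\in[K]^{M+1}$.*
2. *$|\hat a_{ij}-a_{ij}|\le\varepsilon$ for all pairs, including the skills $a_{0j}$.*
3. *Every pair of annotators with $a_{ij}|\tau_i-\tau_j|>\varepsilon$ is placed in the correct order.*
4. *Rule (2), computed from the returned network, errs on a new item with probability at most $e^{2\varepsilon}R^*$.*

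*Proof sketch.* Appendix A contains the complete proof.

*Step 1 (Order).* By (3), peeling always finds an order with small defects. It can be reached from the true order by adjacent swaps through orders that also have small defects.

*Step 2 (Swaps).* Small defects force the two factors affected by a swap to have almost the same product at every configuration. Errors therefore add over the swaps and do not compound.

*Step 3 (Hidden labels).* The seed vote is accurate enough to start, and each round of imputation halves the error down to the sampling noise. □

**Remark 1.** If every link has $a_{ij}>2\varepsilon$ and $a_{ij}|\tau_i-\tau_j|>\varepsilon$, thresholding $\hat a$ at $\varepsilon$ recovers the directed graph exactly. Parts 1, 2 and 4 need no such margin. To label the sample itself, use $2n$ items and train on each half in turn.

### 5.2. Identifiability

Call the exchange of two consecutive annotators $k,l$ *neutral* if $a_{kl}=0$, or if $a_{ik}=a_{il}$ for every earlier node $i$, including $i=0$.

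**Theorem 2 (Equivalence).** *Two networks satisfying Assumption 1 have the same law of answers if and only if they have the same strengths and their orders are connected by neutral exchanges.*

**Remark 2.** Some hypothesis is needed. If all strengths, including the skills, equal one positive number, then $(X_0,\dots,X_M)$ is an exchangeable Pólya urn. Its answers have the same law as in the network with the same links and all skills zero.

## 6. Exact Comparisons

We give two exact comparisons in place of experiments. All networks in this section satisfy Assumption 1 with a fixed $g$ once $M$ is large.

**Proposition 3 (The Graph Is Not Enough).** *Two networks have identical disagreement graphs on the annotators, although annotator 1 guesses at random in the first and is the most accurate member of an independent crowd in the second.*

Zhu's Theorem 1 applies to the second network. Centrality therefore declares the random guesser of the first network to be its most reliable annotator.

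**Proposition 4 (Fixed Weights Are Not Enough).** *There are networks, with $M\to\infty$, on which every rule $\arg\max_y\sum_jf_{jy}(x_j)$ has error at least $e^{\Omega(M)}R^*$.*

This class includes all weighted votes and all Dawid–Skene decision rules, even with parameters chosen by an oracle.

## 7. Discussion and Limitations

The disagreement graph supplies the residuals. Their correlations with small groups of answers supply the directions that the graph lacks.

**Limitations.** *(i)* The proof uses a third class and does not cover $K=2$. *(ii)* We do not know whether the factor $\log M$ in Assumption 1 is necessary. *(iii)* Missing answers, unobserved shared shortcuts and item-dependent orders are outside the model. *(iv)* PEEL-S uses moments of high constant order and is not practical as stated.

## 8. Conclusion

Under Assumption 1, unlabeled answers determine a copying network up to neutral exchanges. The network can be learned in polynomial time, accurately enough that ignorance of it costs only a factor $1+\varepsilon$ in labeling error.

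## A. Complete Proofs

Number the annotators in their true order. Note that $g\le1/K\le1/3$ and $I\le M$. We write $\mathrm{poly}$ for a bound $(M/g)^{O(1)}$, and $x\lesssim y$ for $x\le g^{-O(1)}y$. These exponents are absolute and independent of $C$, which is chosen last. Function norms $\|\cdot\|$ are in $L^2(P)$, and $|\cdot|$ is the Euclidean norm. A function has *degree $d$* if it is a linear combination of cylinders on at most $d$ nodes.

### A.1. Norms of Polynomials

**Lemma 5.** *For fixed $d$ and $2\le q<\infty$, every $f$ of degree $d$ satisfies $\|f\|_q\lesssim\|f\|$ and $\|f\|_\infty\le\mathrm{poly}\,\|f\|$. It has an expansion in cylinders on at most $d$ of its own variables, with total absolute coefficient at most $\mathrm{poly}\,\|f\|$.*

*Proof.* We induct on $d$. Since (1) is affine in the indicators, $f_j=\mathbb E[f\mid X_0,\dots,X_j]$ has degree $d$. Hence $h_{jc}=f_j|_{x_j=c}-f_j|_{x_j=K}$ has degree $d-1$. With $f_{-1}=\mathbb Ef$, the increments $D_j=f_j-f_{j-1}$ satisfy

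$$
|D_j|\le2\sum_c|h_{jc}|,\qquad \|D_j\|^2\ge\tfrac g2\|h_{jc}\|^2 .
$$

The second bound holds because every class has conditional probability at least $g$. By induction, $\|D_j\|_q\lesssim\|D_j\|$ and $\|D_j\|_\infty\le\mathrm{poly}\,\|D_j\|$. Summing gives the supremum bound. Burkholder's inequality, in the form $\|\sum D_j\|_q^2\le C_q\sum\|D_j\|_q^2$, gives the $L^q$ bound.

Finally, expand $f$ in cylinders that avoid the value $K$. By Möbius inversion, each coefficient is at most $2^d\|f\|_\infty$. □

### A.2. Stability of PEEL-N

**Lemma 6.** *There is $\Lambda\le\mathrm{poly}$ with the following property. If all input probabilities are accurate to $\delta\le1/\Lambda$, the output of PEEL-N satisfies parts 1–3 of Theorem 1 with $\Lambda\delta$ in place of $\varepsilon$.*

**Roadmap.** We associate a fitted law with every order, and follow it from the true order to the returned one.

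**Step 1: Residuals.** By (1), $\epsilon_j=V_j-\sum_{i<j}p_{ji}V_i$ has mean zero given the earlier nodes. Its second moment $s_j=\mathbb E|\epsilon_j|^2$ lies in $[g,1]$. With $\mathbf p=(p_{ji})$, it follows that

$$
\Sigma^{-1}=(\mathrm{Id}-\mathbf p)^\top\operatorname{diag}(s)^{-1}(\mathrm{Id}-\mathbf p),\qquad 
r_k=\frac{\epsilon_k}{s_k}-\sum_{l>k}p_{lk}\frac{\epsilon_l}{s_l}.
$$

This proves (3). It also shows that $\Sigma$ and its principal submatrices have inverses of norm at most $\mathrm{poly}$. All defects and regression coefficients are therefore estimated to within $\mathrm{poly}\cdot\delta$. In this proof, $\approx$ means equality up to such an error.

Call an order *valid* if every annotator has defect $\approx0$ against her predecessors. At each step of peeling some candidate has defect exactly zero, so the returned order is valid.

**Step 2: A path of valid orders.** Start from the true order. Move the last annotator of the returned order rightward into place by adjacent swaps, then the second to last, and so on. This swaps each inverted pair once.

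The moving annotator and those already placed have predecessor sets contained in their final ones. Every other annotator has a predecessor set contained in her true one. Defects are monotone in the set, so all these orders are valid *with the same bound*.

**Step 3: Fitted kernels.** For an order $\sigma$, let $p^\sigma_{ji}$ be the population regression coefficients of $V_j$ on its predecessors. Put

$$
\mu_j^\sigma(c\mid x)=\tfrac1K+\sum_{i\prec_\sigma j}p_{ji}^\sigma\big(\mathbb I[x_i=c]-\tfrac1K\big),\qquad 
P^\sigma(x)=\tfrac1K\prod_{j\ge1}\mu_j^\sigma(x_j\mid x).
$$

These kernels sum to one, but are not yet known to be positive. For the true order, $P^\sigma=P$.

The regression error is $\epsilon_j^\sigma(c)=\mathbb I[X_j=c]-\mu_j^\sigma(c\mid X)$. Since $(r_l)$ is the dual basis of $(V_l)$,

$$
\epsilon_j^\sigma=\sum_{l\succeq_\sigma j}\mathbb E\langle\epsilon_j^\sigma,V_l\rangle\,r_l,
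$$

with coefficients at most one in absolute value. For valid $\sigma$ we conclude that

$$
\mathbb E[\epsilon_j^\sigma(c)f]\approx0\quad\text{for every cylinder $f$ on at most three predecessors of }j. \tag{4}
$$

**Step 4: One swap.** Let $\sigma=(W,k,l,\dots)$ and $\sigma'=(W,l,k,\dots)$ be valid, where $0\in W$. Fix values $x_k=s$ and $x_l=t$. The products $\Phi=\mu_k^\sigma\mu_l^\sigma$ and $\Phi'=\mu_k^{\sigma'}\mu_l^{\sigma'}$ are then functions of $x_W$ of degree two.

Let $f$ be a cylinder on at most two nodes of $W$. Applying (4) to $l$ and then to $k$ gives

$$
\mathbb E\big[\mathbb I[X_k=s,X_l=t]f\big]\approx
\mathbb E\big[\mathbb I[X_k=s]\,\mu_l^\sigma(t\mid X_W,s)f\big]\approx\mathbb E[\Phi f].
$$

The same holds for $\Phi'$. Expanding $\Phi-\Phi'$ by Lemma 5 yields $\|\Phi-\Phi'\|^2\le\mathrm{poly}\cdot\delta\,\|\Phi-\Phi'\|$. A second use of that lemma gives

$$
\Phi\approx\Phi'\quad\text{at every configuration.} \tag{5}
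$$

**Step 5: Strengths.** Write the fitted kernels as in (1), with parameters $b,p,a$ for $\sigma$ and $b',p',a'$ for $\sigma'$. Assume inductively that the strengths for $\sigma$ are within $1/(2M)$ of the true ones, which lie in $[0,1/g]$. Then all $b_j$ and all kernel values for $\sigma$ are at least $1/\mathrm{poly}$.

Evaluate (5) at three kinds of configuration:

- With $s\ne t$ and all of $W$ in a third class, $b_kb_l\approx b_k'b_l'$.
- Changing one $i\in W$ to $s$, or to $t$, gives $p_{ki}b_l\approx p_{ki}'b_l'$ and $b_kp_{li}\approx b_k'p_{li}'$.
- With $s=t$ and all of $W$ in another class, $b_kp_{lk}\approx b_l'p_{kl}'$.

Dividing by the first relation shows that $a'\approx a$. Finally take $s=t$, with exactly one $i\in W$ in that class. This gives

$$
(1+a_{ik})(1+a_{il}+a_{kl})\approx(1+a_{il})(1+a_{ik}+a_{kl}),
\quad\text{that is,}\quad a_{kl}(a_{ik}-a_{il})\approx0. \tag{6}
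$$

**Step 6: Summation.** A swap leaves all other kernels unchanged. It therefore changes each strength, and each value of $\log P^\sigma$, by at most $\mathrm{poly}\cdot\delta$. There are at most $M^2$ swaps, so the induction in Step 5 continues throughout when $\Lambda$ is large enough.

Using estimated coefficients and truncating negative strengths adds another $\mathrm{poly}\cdot\delta$. This proves parts 1 and 2. Part 3 follows from (6) with $i=0$, because every inverted pair was swapped. □

### A.3. Accuracy of PEEL-S

**Roadmap.** One observed residual reveals the nonlinear part of the hidden label. Lemma 7 converts this into an estimate of the label, and Lemma 8 lets us recognize that estimate among the candidates.

Put $Z=\mathbb I[Y=1]$, $\zeta=I^{-1/2}$ and $\mathcal G_j=\sigma(Z,B_1,\dots,B_j)$. Define

$$
\xi_j=B_j-b_j-\sum_{1\le i<j}p_{ji}B_i=\theta_jZ+e_j .
$$

The $e_j$ are martingale differences. Each has conditional range of length one and conditional variance in $[g/2,1/4]$. Every affine function of $(Z,B)$ has the form

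$$
S=S_0(Z)+\sum_ju_je_j,\qquad \|S_0\|_\infty+|u|\lesssim\|S\|. \tag{7}
$$

**Lemma 7.** *For $Q\in\mathcal P_2$ and $A\in\mathcal P_1$,*

$$
\text{(a)}\ \ \|Q\|\lesssim\zeta^{-2}\|ZQ\|,\qquad
\text{(b)}\ \ \operatorname{dist}\big(A,\mathbb R(2Z-1)\big)\lesssim\zeta^{-1}\|ZA-Q\|.
$$

*Proof.* Given $Z$, apply martingale orthogonality twice to $c_0+\sum_je_j(c_j+\sum_{i<j}c_{ij}e_i)$. Its conditional norm equals the Euclidean norm of its coefficients, up to $g^{O(1)}$ factors. In particular $1$, the $\xi_j$ and the $\xi_i\xi_j$ with $i<j$ are linearly independent. By counting, they form a basis of $\mathcal P_2$.

Write $Q=q_0+q\cdot\xi+\frac12\xi^\top H\xi$, with $H$ symmetric and zero on the diagonal. Given $Z=z$, its coefficients in $e$ are

$$
\big(q_0+z\,q\cdot\theta+\tfrac z2\theta^\top H\theta,\ \ q+zH\theta,\ \ H\big).
$$

Since $|\theta|=\zeta^{-1}$, passing from $z=1$ to $z=0$ costs a factor $O(\zeta^{-2})$. This is (a).

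For (b), write $A=\alpha_0+\alpha\cdot\xi$ and $\phi=\|ZA-Q\|$. The case $z=0$ gives $|q_0|,|q|,|H|\lesssim\phi$. The linear coefficients at $z=1$ then give $|\alpha-H\theta|\lesssim\phi$. Hence $|\alpha|\lesssim\phi/\zeta$ and $|\alpha\cdot\theta-\theta^\top H\theta|\lesssim\phi/\zeta$. The constant coefficient at $z=1$ now gives $|\alpha_0+\frac12\alpha\cdot\theta|\lesssim\phi/\zeta$. Substitute these bounds into $A=\alpha_0+(\alpha\cdot\theta)Z+\alpha\cdot e$. □

**Lemma 8.** *Let $S\in\mathcal P_1$ be at distance at least $g/2$ from every $\operatorname{span}\{1,B_j\}$. Suppose $\|S^2-1\|\le\eta$, where $\eta$ is at most a sufficiently high fixed power of $g$. Then $S$ is within $\lesssim\eta$ of one of $\pm(2Z-1)$.*

*Proof.* Write $S_j=\mathbb E[S\mid\mathcal G_j]=u_jB_j+R_j$, where $R_j$ is $\mathcal G_{j-1}$-measurable, and put $T_j=\|S-S_j\|^2$. With $\pi_l=\mathbb E[B_l\mid\mathcal G_{l-1}]$,

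$$
\mathbb E[S^2\mid\mathcal G_j]=S_j^2+\sum_{l>j}u_l^2\,\mathbb E[\pi_l(1-\pi_l)\mid\mathcal G_j].
$$

Change $B_j$ from $0$ to $1$. The first term changes by $u_j(u_j+2R_j)$. Under the monotone coupling of the later bits, $\pi_l$ increases by $\Gamma_{lj}$ on average, where $\Gamma=(\mathrm{Id}-\mathbf p)^{-1}$. The sum therefore changes by at most $h_j=\sum_{l>j}u_l^2\Gamma_{lj}$.

Rows of $\Gamma$ sum to at most $1/g$, so $\sum_{j\ge t}h_j\lesssim T_t$. The martingale increments of $S^2$ have total variance at most $\eta^2$. Consequently

$$
\sum_{j\ge t}u_j^2\operatorname{Var}R_j\lesssim\eta^2+\sum_{j\ge t}h_j^2\lesssim\eta^2+T_t^2 .
$$

By orthogonality, $\operatorname{Var}R_j=\operatorname{Var}(S-u_jB_j)-T_j\ge g^2/4-T_j$. Thus, for some $\kappa\lesssim1$,

$$
T_t\le g^2/8\quad\Longrightarrow\quad T_{t-1}\le\kappa(\eta^2+T_t^2).
$$

Downward induction from $T_M=0$ gives $T_0\le2\kappa\eta^2$. By Lemma 5, $\|S_0^2-1\|\lesssim\eta$, so both values of $S_0$ are within $\lesssim\eta$ of $\pm1$. Their signs differ because $\operatorname{Var}S\ge g^2/4$. □

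**Lemma 9.** *From $\mathrm{poly}\cdot\log(2/\beta)$ items, with probability at least $1-\beta/2$, PEEL-S returns a vote with error at most $\exp(-g^{O(1)}I)$.*

**Step 1: Sampling.** By Lemma 5, Gram matrices of multilinear monomials of bounded degree in $B$ have least eigenvalue at least $1/\mathrm{poly}$. By Hoeffding's inequality, all projections and norms used by the algorithm can be computed to any prescribed inverse-polynomial accuracy.

We may therefore assume that the true test values are at most $2M^{-4}$ for removed annotators, and at least $M^{-4}/2$ for those left at the end. The minimizations need only additive accuracy $1/M$. The one normalization that matters is justified in Step 5.

**Step 2: Two identities.** Let $Z_U=\Pi_1^UZ$, $v_U=\|Z-Z_U\|$ and $Z^\perp=Z-Z_{[M]}$. The approximation $\theta\cdot\xi/I$ gives $v_{[M]}\le\zeta$. Conversely, (7) gives

$$
\|Z-u_0-u\cdot\xi\|\gtrsim|1-u\cdot\theta|+|u|\ge\zeta,
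$$

so $v_U\gtrsim\zeta$ for every $U$.

The variable $r_l^\circ=e_l/\|e_l\|^2-\sum_{j>l}p_{jl}e_j/\|e_j\|^2$ has mean zero given $\mathcal G_{l-1}$, and $\mathbb E[r_l^\circ B_i]=\mathbb I[i=l]$. It equals an element of $\mathcal P_1$ plus $\gamma_lZ$, with $|\gamma_l|\le2M/g$. Projecting onto $\mathcal P_1$ gives $\rho_l=r_l^\circ-\gamma_lZ^\perp$. Hence

$$
\Pi_d^W\rho_l=-\gamma_l\,\Pi_d^WZ^\perp\qquad\text{for }W\subseteq\{1,\dots,l-1\}. \tag{8}
$$

Also, every $F\in\mathcal P_1$ orthogonal to $\mathcal P_1(U)$ equals $\sum_{l\notin U}\mathbb E[FB_l]\rho_l$. For every set $U$ visited by the algorithm, such $F$ therefore satisfy

$$
\|\Pi_{19}^UF\|\le2M^{-3}\|F\|\le\zeta^5\|F\|. \tag{9}
$$

**Step 3: A gap.** Take $F=Z_{[M]}-Z_U$, for which $\|F\|^2=\mathbb E[FZ]$. Splitting off $\Pi_3^UZ$ and using (9) gives, for visited $U$,

$$
v_U\le2\zeta+\operatorname{dist}(Z,\mathcal P_3(U)). \tag{10}
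$$

The polynomial $3t^2-2t^3$ fixes $0$ and $1$ and has zero derivative there. Applying it to $Z_U$ and using Lemma 5 shows, for every $U$, that

$$
\operatorname{dist}(Z,\mathcal P_3(U))\lesssim v_U^2. \tag{11}
$$

So every visited set has either $v_U\le4\zeta$ or $v_U\gtrsim1$.

**Step 4: No removal crosses the gap.** Suppose that $l$ is removed, leaving $U$, and that $v_{U\cup l}\le4\zeta$. Write $Z_{U\cup l}=S+wB$, where $S\in\mathcal P_1(U)$, $w\ge0$ and $B\in\{B_l,1-B_l\}$. Then $\|S-(Z-wB)\|\le4\zeta$. Put $\nu=\Pi_1^UB$ and $F=B-\nu$, so that $v_U\le4\zeta+w\|F\|$. There are three cases.

*Case $w\le\zeta^{1/6}$.* Immediately $v_U\lesssim\zeta^{1/6}$.

*Case $w\ge2$.* Let $h$ be the cubic with $h(z-wb)=z$ for $z,b\in\{0,1\}$. Its two Lagrange denominators are $w(w+1)$ and $w(w-1)$, so its Taylor coefficients at the four interpolation points are bounded by an absolute constant. Hence $\|h(S)-Z\|\lesssim\zeta$, and (10) gives $v_U\lesssim\zeta$.

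*Case $\zeta^{1/6}<w<2$.* Let $E=\{Z=1,B=0\}$ and

$$
h(s)=\frac{s(s+w)(s+w-1)}{w(1+w)}.
$$

Then $h(Z-wB)=\mathbb I_E$, and the Taylor coefficients at these points are $O(1/w)$. Thus $\|h(S)-\mathbb I_E\|_q\lesssim\zeta^{5/6}$ for every fixed $q$.

Since $\nu h(S)^6\in\mathcal P_{19}(U)$, (9) gives $|\mathbb E[F\nu h(S)^6]|\lesssim\zeta^5$. By Hölder's inequality, the complement of $E$ contributes $\lesssim\zeta^5$. On $E$ we have $F=-\nu$, so $\mathbb E[\nu^2h(S)^6\mathbb I_E]\lesssim\zeta^5$. Using $1\le32(h^6+(1-h)^6)$ and Hölder's inequality again, we get $\mathbb E[\nu^2\mathbb I_E]\lesssim\zeta^5$.

This says that $Q=(1-B)\nu$ has $\|ZQ\|\lesssim\zeta^{5/2}$. Lemma 7(a) gives $\|Q\|\lesssim\zeta^{1/2}$. Finally $\|F\|^2=-\mathbb E[F(1-B)]=\mathbb EQ$, so $v_U\lesssim\zeta^{1/4}$.

In every case $v_U\lesssim\zeta^{1/6}$. For large $C$, Step 3 forces $v_U\le4\zeta$. By induction this holds for the final $U$, which is therefore nonempty.

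**Step 5: A good candidate.** Let $m$ be the last member of the final $U$ in the true order, and put $W=U\setminus m$. The coefficient of $B_m$ in $Z_U$ is the coefficient of $e_m$ in $Z_U-Z$. By (7) its size is $\lesssim\zeta$. Dropping that term shows $v_W\lesssim\zeta$, and (11) gives

$$
\|\Pi_3^W(Z-Z_W)-(Z-Z_W)\|\lesssim\zeta^2 .
$$

We also have $Z-Z_W=Z^\perp+\sum_{l\notin W}c_l\rho_l$ with $|c_l|\le1$. By (8) and the removal tests,

$$
\|\Pi_3^W(Z-Z_W)-(1-c_m\gamma_m)\Pi_3^WZ^\perp\|\le\zeta^5 .
$$

Since $v_W\gtrsim\zeta$, these bounds imply $\|\Pi_3^WZ^\perp\|\ge1/\mathrm{poly}$. Since $m$ was not removed, (8) gives $|\gamma_m|\ge M^{-4}/2$. Thus $\Pi_3^W\rho_m$ has norm at least $1/\mathrm{poly}$, and its normalization $N_m$ is within $\lesssim\zeta$ of one of $\pm(Z-Z_W)/v_W$.

By Lemma 5 the same bound holds in $L^4$. As $AZ_W\in\mathcal P_2$, every unit $A\in\mathcal P_1$ satisfies

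$$
\big|v_W\operatorname{dist}(AN_m,\mathcal P_2)-\operatorname{dist}(AZ,\mathcal P_2)\big|\lesssim\zeta^2 .
$$

The identity $(2Z_W-1)Z-Z_W^2=-(Z-Z_W)^2$ exhibits a unit $A$ with $\operatorname{dist}(AZ,\mathcal P_2)\lesssim\zeta^2$. The minimizer $A_m$ therefore obeys the same bound. By Lemma 7(b), it is within $\lesssim\zeta$ of one of $\pm(2Z-1)$.

**Step 6: Selection.** Each value of $(Z,B_j)$ has probability at least $g^2$. Hence $2Z-1$ is at distance at least $2g$ from $\operatorname{span}\{1,B_j\}$. The good candidate passes the distance test and has $\|A_m^2-1\|\lesssim\zeta$.

By Lemma 8, the selected candidate is also within $\lesssim\zeta$ of one of $\pm(2Z-1)$. Its sign is set correctly because $\mathbb E(2Z-1)\le-1/3$.

By symmetry among classes, $w_0+\sum_jw_j\mathbb I[X_j=c]$ is equally close to $2\mathbb I[Y=c]-1$ for every $c$. The vote can err only if one of these differences has absolute value at least one. By (7) and Azuma's inequality, this has probability at most $2K\exp(-g^{O(1)}I)$. Assumption 1 absorbs the factor $2K$. □

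### A.4. Proofs of Theorems 1 and 2

**Theorem 1.** By Lemma 9 and Assumption 1, the seed vote has error at most $1/(14\Lambda)$. Hence $R^*\le1/(14\Lambda)$ as well. By Hoeffding's inequality, with probability at least $1-\beta/2$, all frequencies in all later batches are within $\varepsilon/(4\Lambda)$ of their expectations.

By Lemma 6, the first network satisfies parts 1–3 with error $\eta=1$. Suppose the current network satisfies them with error $\eta\le1$. Its posterior probabilities are within factors $e^{\pm2\eta}$ of the true ones. Summing over the labels other than the most probable one, the two posteriors differ in total variation by at most

$$
(e^{2\eta}-1)\big(1-\max_yP(y\mid x_1,\dots,x_M)\big).
$$

The law of an imputed item is therefore within $7\eta R^*$ of $P$ in total variation. By Lemma 6, the next network has error at most $\eta/2+\varepsilon/4$. After the prescribed number of rounds, parts 1–3 hold.

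Let $\hat h$ and $h^*$ be the Bayes rules of $\hat P$ and $P$. Part 1 gives

$$
P(\hat h\ne Y)\le e^\varepsilon\hat P(\hat h\ne Y)\le e^\varepsilon\hat P(h^*\ne Y)\le e^{2\varepsilon}R^*.
$$

All computations are counting and linear algebra in polynomial dimension. □

**Theorem 2.** Suppose the laws of the answers agree. Then PEEL has the same output distribution on both networks. Applying Theorem 1 with $\beta<1/2$ and $\varepsilon\to0$ shows that the joint laws including $Y$ agree.

By (3), the order of the second network then has zero defects under the first, and its fitted kernels are those of the second network. Appendix A.2 with $\delta=0$ shows that the strengths agree. By (6), every swap on the connecting path is neutral.

Conversely, an exchange with $a_{kl}=0$ changes no kernel. Suppose instead that $a_{ik}=a_{il}$ for all earlier $i$. Then $b_kb_l$ is unchanged. When $x_k\ne x_l$, the two bracketed factors in (1) are unchanged. When $x_k=x_l$, they are interchanged. □

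### A.5. Proofs of Propositions 3 and 4

**Proposition 3.** Fix $p>\theta>0$ with $p+\theta<1$, and put $s=\sqrt{p^2+\theta^2}$. In the first network, annotator 1 guesses. Every other annotator copies her with probability $p$ and has competence $\theta$. In the second network nobody copies, $\theta_1=p/s$, and $\theta_j=s$ for $j>1$. We have $s<p/s<1$ because $0<\theta^2<p(1-p)$.

Trace each answer back to its origin, which is the truth or a guess. Two annotators who share an origin with probability $q$ disagree with probability $(1-1/K)(1-q)$. In both networks, $q=p$ for pairs containing annotator 1 and $q=s^2$ for all other pairs. □

**Proposition 4.** Take $m=M/2$ pairs that are independent given $Y$. In each pair one annotator guesses, and the other copies her with probability $p>0$ and has competence $\theta>0$, where $p+\theta<1$. Given $Y=y$, a pair has law

$$
P_y(u,v)=\tfrac1K\big(b+\theta\,\mathbb I[v=y]+p\,\mathbb I[v=u]\big).
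$$

Put $e^{-J}=\sum\sqrt{P_1P_2}$ and $Q=e^J\sqrt{P_1P_2}$. The Bhattacharyya bound gives $R^*\le Ke^{-mJ}$. By symmetry, $\mathrm{KL}(Q\|P_1)=\mathrm{KL}(Q\|P_2)=J$.

The table $L=\log(P_1/P_2)$ is not additive in $(u,v)$, since $L(u,3)=0$ while $L(u,1)$ depends on $u$. So some table $D$ with zero marginals has $\langle D,L\rangle>0$. Let $Q_1=Q+tD$ and $Q_2=Q-tD$. Each divergence $\mathrm{KL}(Q_y\|P_y)$ has derivative $-\langle D,L\rangle/2$ at $t=0$. Fix a small $t>0$ for which both tables are positive and both divergences are at most some $J'<J$.

For any rule of the stated form, let $S$ be the score of class 1 minus the score of class 2. It has the same mean under $Q_1^{\otimes m}$ and $Q_2^{\otimes m}$. Suppose this mean is at most zero; the other case is symmetric.

Under $Q_1^{\otimes m}$, the variable $S$ is constant or has kurtosis at most $\kappa=3+1/\min Q_1$. By Hölder's inequality, $S\le0$ then has probability at least $1/(4\kappa)$. By Chebyshev's inequality, on at least half of this mass the log-likelihood ratio against $P_1^{\otimes m}$ is at most $mJ'+O(\sqrt m)$. Hence

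$$
P_1^{\otimes m}(S\le0)\ge e^{-mJ'-O(\sqrt m)}.
$$

When $Y=1$ and $S\le0$, the rule errs with probability at least $1/2$. Its error is therefore at least $e^{m(J-J')-O(\sqrt m)}R^*$. □
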